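# Exact Conditions for Convex Level Sets Integration

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the recovery of a lower semicontinuous pseudoconvex function from a multivalued map that should generate the normal cones to its level sets. The setting is that of Crouzeix, Eberhard and Ralph: the domain is an order interval for an open convex cone of $\mathbb R^n$, the normals lie in a base of the dual cone, and the function is prescribed along an axis. With no regularity assumption, we give a necessary and sufficient condition for existence, and another for existence together with uniqueness. The latter replaces the Nagumo-type condition of these authors, which, as printed, always holds. We deduce local sufficient conditions that allow kinks. For continuous solutions, we show that uniqueness is automatic when the map is semialgebraic. In contrast, among continuous maps on a fixed double cone, neither the existence nor the uniqueness of a continuous solution is a Borel property.

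**Keywords** Pseudoconvexity · Cyclic pseudomonotonicity · Differential inclusions · Revealed preferences

**Mathematics Subject Classification** 26B25 · 47H05 · 91B42 · 03E15

## 1 Introduction

A convex function is determined, up to a constant, by its subdifferential. For a pseudoconvex function the natural data are the normal cones to the level sets, and one fixes the scale by prescribing the function along an axis. Crouzeix, Eberhard and Ralph [1] showed that this problem may have no solution, or several. Their main theorem asserts existence and uniqueness under an additional condition of Nagumo type.

Working in their setting, we determine exactly when the conclusion of that theorem holds (Theorem 4.2). We also characterize existence alone (Theorem 3.1) and uniqueness up to rescaling (Theorem 4.1), and we derive local sufficient conditions (Theorem 5.1).

We then consider continuous solutions. A semialgebraic map has at most one, however singular it is (Theorem 6.1). For general continuous maps no Borel criterion exists, even under a prescribed modulus of continuity, as soon as that modulus fails Osgood's condition (Theorem 6.2).

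## 2 Statement of the Problem

Let $n\ge2$ and $m=n-1$. Write $x=(y,s)\in\mathbb R^m\times\mathbb R$ and $e=(0,1)$. Let $K\neq\mathbb R^n$ be an open convex cone containing $e$. Its positive dual cone $K^+$ has a compact convex base $B\times\{1\}$, and
$$K=\{(y,s):s>k(y)\},\qquad k(y):=\max_{p\in B}\langle -p,y\rangle .$$
Fix $L>0$ with $\|p\|\le L$ on $B$. Given $-\infty\le\lambda_-<\lambda_+\le+\infty$, set $I=(\lambda_-,\lambda_+)$ and
$$V:=\{(y,s):\lambda_-+k(y)<s<\lambda_+-k(-y)\}.$$
For finite $\lambda_\pm$, this is the domain used in [1, Section 6]. We call $Ie$ the *axis*. Every point of $V$ lies in $(\lambda e+K)\cap(\mu e-K)$ for some $\lambda,\mu\in I$. Also, $(x+K)\cap(x'-K)\subset V$ whenever $x,x'\in V$.

Throughout, $\Gamma$ is a map of the form
$$\Gamma(x)=P(x)\times\{1\},\qquad \emptyset\ne P(x)\subset B\qquad\forall x\in V.\tag{1}$$

For $f:V\to\mathbb R$, let $N(x,f)$ and $\tilde N(x,f)$ be the polar cones of $\{f\le f(x)\}-x$ and $\{f<f(x)\}-x$. A quasiconvex $f$ is *g-pseudoconvex* if these two level sets have the same closure and the same interior whenever the second has nonempty interior.

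An *integral* of $\Gamma$ is a lower semicontinuous (lsc) g-pseudoconvex function $f$ such that $\Gamma(x)$ generates $N(x,f)$ and $\tilde N(x,f)$ for every $x\in V$. A function is *normalised* if $f(\lambda e)=\lambda$ for all $\lambda\in I$.

Theorem 6.4 of [1] states that a maximal cyclically pseudomonotone $\Gamma$ satisfying a Nagumo-type condition has exactly one normalised integral. This statement needs repair. Since $\Gamma$ is bounded, inequality $(\tilde N)$ of [1, Proposition 6.2] holds on every bounded set, so that proposition gives the Nagumo-type condition for *every* $\Gamma$. In particular, the counterexample [1, Example 6.1] satisfies it.

Earlier uniqueness results assume regularity. Differentiable maps are treated in [2]. Mas-Colell [3] proved uniqueness under Lipschitz conditions on the demand or on the preference, and found two continuous preferences with the same demand. For locally Lipschitz demands, Hosoya [4] proved uniqueness among semicontinuous preferences and related rationalizability to a partial differential equation.

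Existence without normalisation is known in great generality, by the work of Reny [5] and of De Pascale and Pegon [6, 7]. In particular, [7] shows that every cyclically quasimonotone operator on a separable Banach space has an lsc quasiconvex potential, and that the potential of a maximal operator need not be unique up to rescaling.

Sections 3 and 4 give the exact conditions, Section 5 the local ones, and Section 6 treats continuous integrals. Section 7 interprets the results in consumer theory.

Closures and boundaries of subsets of $V$ are relative to $V$, unless stated otherwise. We write $\mathcal H^d$ for Hausdorff measure. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *Osgood* if $\int_0^1dr/\omega(r)=\infty$.

## 3 Existence of a Normalised Integral

### 3.1 Isotone Functions

Write $x\lhd x'$ if $\langle x^*,x'-x\rangle>0$ for some $x^*\in\Gamma(x)$. As in [6, 7], let $\prec$ be the transitive closure of $\lhd$ on $V$. The sets $\{x':x\prec x'\}$ are open, and $x'-x\in K$ implies $x\lhd x'$. Cyclic quasimonotonicity, which is weaker than cyclic pseudomonotonicity, means that $x\prec x$ never holds. Consider the condition

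**(H)** $\Gamma$ is cyclically quasimonotone, its values are convex, and its graph is closed in $V\times\mathbb R^n$.

The last two properties are the form in which maximality is used in [1].

**Lemma 3.1** *If $\Gamma$ has an integral $f$, then (H) holds.*

*Proof:* The set $\Gamma(x)$ is a hyperplane section of $N(x,f)$, so it is convex. Since $x\lhd x'$ implies $f(x)<f(x')$, there are no cycles. Let $(x_j,x_j^*)$ in the graph converge to $(x,x^*)$, with $x\in V$. If $f(z)<f(x)$, then $f(z)<f(x_j)$ for large $j$, whence $\langle x^*,z-x\rangle\le0$. Thus $x^*\in\tilde N(x,f)$, and so $x^*\in\Gamma(x)$. □

Call $S\subset V$ a *lower set* if $x\prec x'\in S$ implies $x\in S$. Call $\varphi:V\to\mathbb R$ *isotone* if $x\prec x'$ implies $\varphi(x)\le\varphi(x')$; this is condition (PM2) of [1]. For such a function put
$$\varphi^\circ(x):=\lim_{t\downarrow0}\varphi(x-te).$$

We say that $\varphi$ is *strict* if $\varphi(x)<\varphi(x+te)$ whenever $t>0$ and $x,x+te\in V$. An isotone function is strict if and only if it is constant on no ball. Indeed, $\varphi(x)=\varphi(x+te)$ makes it constant on $(x+K)\cap(x+te-K)$.

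**Lemma 3.2** *Assume (H).*

1. *The closure of a lower set is a lower set. A closed lower set is convex.*
2. *If $\varphi$ is isotone, then $\varphi^\circ$ is isotone and lsc. It is normalised, or strict, if $\varphi$ is. It equals $\varphi$ if $\varphi$ is lsc.*
3. *A function is an integral if and only if it is lsc, isotone and strict.*
4. *There is an integral $f_*$ with values in $[0,1]$.*

Item 4 is essentially known [7]. Its proof below is the countable-sum device of utility theory [8, 9]. The separation argument in item 3 is of the kind used to study maximality in [10].

*Proof:* 1) The first assertion holds because $\{x':x\prec x'\}$ is open. Let $S$ be a closed lower set, and suppose that $z\in[x_0,x_1]\setminus S$ with $x_0,x_1\in S$. Then $z-te\in V\setminus S$ for small $t>0$. Any $z^*\in\Gamma(z-te)$ therefore satisfies $\langle z^*,x_i-z+te\rangle\le0$ for $i=0,1$. A convex combination gives $t\le0$, a contradiction.

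2) If $x\prec x'$, then $x\prec x'-te$ for small $t$, so $\varphi^\circ(x)\le\varphi(x)\le\varphi^\circ(x')$. This proves isotonicity. It also shows that $\varphi^\circ\ge\varphi(x-te)$ near $x$, which gives lower semicontinuity. The other assertions follow from the definition of $\varphi^\circ$.

3) Necessity was seen in the proof of Lemma 3.1. Conversely, let $f$ be lsc, isotone and strict. It is quasiconvex by 1). By strictness, $\{f\le f(x)\}$ is the closure of the convex set $\{f<f(x)\}$, which has interior points. Hence $f$ is g-pseudoconvex and $N=\tilde N$. If $x\lhd x'$, then $f(x)\le f(x'-te)<f(x')$ for small $t$. Thus $\Gamma(x)\subset N(x,f)$. Isotonicity also gives $N(x,f)\subset K^+$.

It remains to exclude $(q,1)\in N(x,f)$ with $q\notin P(x)$. In that case, separation gives $d$ with
$$\langle(q,1),d\rangle>0>\max_{x^*\in\Gamma(x)}\langle x^*,d\rangle .$$
The first inequality gives $f(x+td)>f(x)$ for small $t>0$. Since $\Gamma$ is bounded and has closed graph, the second gives $x+td\lhd x$ for small $t>0$. This contradicts isotonicity.

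4) Let $(z_j)_{j\ge1}$ be dense in $V$ and set $f_*(x)=\sum_{j:\,z_j\prec x}2^{-j}$. This function is lsc and isotone. If $z_j\in(x+K)\cap(x+te-K)$, then $z_j\prec x+te$ holds and $z_j\prec x$ fails. Hence $f_*$ is strict. □

### 3.2 The Sandwich Bounds

The following bounds are those of [11] and [1], except that our chains use strict inequalities:
$$f_-(x):=\sup\{\lambda\in I:\lambda e\prec x\},\qquad f_+(x):=\inf\{\lambda\in I:x\prec\lambda e\}.$$
Under (H), $\lambda e\prec\mu e$ holds exactly when $\lambda<\mu$. Hence $f_\pm$ take values in $I$ and are normalised. They are isotone by transitivity, and $f_-$ is lsc. Every normalised isotone $\varphi$ satisfies
$$f_-\le\varphi\le f_+,\qquad f_-\le\varphi^\circ\le f_+^\circ.\tag{2}$$

**Theorem 3.1** *A map (1) has a normalised integral if and only if (H) holds and there is no ball on which $f_-$ and $f_+$ equal one and the same constant. In that case, the normalised integral is unique if $f_-=f_+^\circ$, and there is a continuum of them otherwise.*

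*Proof:* Necessity follows from Lemma 3.1, (2) and strictness.

Conversely, let $(U_j)_{j\ge1}$ be a base of open balls of $V$. We choose a normalised isotone $\varphi_j$ that is not constant on $U_j$. If $f_-$ or $f_+$ has this property, we take it. Otherwise $f_-=\alpha<\beta=f_+$ on $U_j$, and we take
$$\varphi_j=\max\big(f_-,\ \min(f_+,\ \alpha+(\beta-\alpha)f_*)\big).$$
By (2), the series $\varphi=\sum2^{-j}\varphi_j$ converges, and its sum is normalised and isotone. If $U_j\subset(x+K)\cap(x+te-K)$, then $\varphi_j(x)<\varphi_j(x+te)$. Hence $\varphi$ is strict, and $\varphi^\circ$ is a normalised integral.

If $f_-=f_+^\circ$, uniqueness follows from (2). Otherwise the functions
$$\tfrac12\big(\varphi^\circ+tf_-+(1-t)f_+^\circ\big),\qquad0\le t\le1,$$
are distinct normalised integrals. □

## 4 The Associated Differential Inclusion

### 4.1 Leaves

For a locally Lipschitz $\theta:\mathbb R^m\to\mathbb R$, put
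$$D_\theta:=\{y:(y,\theta(y))\in V\},\qquad S_\theta:=\{(y,s)\in V:s\le\theta(y)\}.$$
We call $\theta$ a *solution* if $D_\theta\neq\emptyset$ and
$$-\nabla\theta(y)\in P(y,\theta(y))\quad\text{for almost every }y\in D_\theta.\tag{3}$$
Its *leaf* is the part of its graph that lies in $V$, that is, the boundary of $S_\theta$.

A related problem appears in [1, Section 6.2]. Here no concavity is required of $\theta$. The next lemma shows that every Lipschitz solution nevertheless respects the order $\prec$.

**Lemma 4.1** *Assume (H).*

1. *The sets $S_\theta$, with $\theta$ a solution, are exactly the closed lower sets other than $\emptyset$ and $V$.*
2. *For a solution $\theta$, the open set $D_\theta$ is star-shaped about $0$. On it, $\theta$ is locally concave, and its supergradients at $y$ belong to $-P(y,\theta(y))$.*
3. *The leaf of $\theta$ determines $S_\theta$.*
4. *If the leaves of $\theta_1$ and $\theta_2$ meet, then $\min(\theta_1,\theta_2)$ and $\max(\theta_1,\theta_2)$ are solutions.*

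*Proof:* Clarke's generalized gradient $\partial_C\theta(y)$ is the convex hull of the limits of nearby gradients, and any null set may be avoided in forming it [12, Theorem 2.5.1]. Thus (H) and (3) give
$$-\partial_C\theta(y)\subset P(y,\theta(y))\qquad\forall y\in D_\theta.\tag{4}$$

1) Let $\theta$ be a solution. The set $S_\theta$ is closed and differs from $\emptyset$ and $V$. Suppose that it is not a lower set. Then there are $x=(y,s)\in V$, $p\in P(x)$ and $x'=x+(u,\sigma)\in S_\theta$ with
$$s>\theta(y),\qquad\langle p,u\rangle+\sigma>0 .$$
Choose $c<\sigma$ with $\langle p,u\rangle+c>0$ and $x+(u,c)\in V$. The function
$$\psi(t)=\frac{\theta(y+tu)-s}{t}$$
is locally Lipschitz on $(0,1]$, with $\psi(0+)=-\infty$ and $\psi(1)\ge\sigma$. Hence there is $t\in(0,1)$ with $c<\psi(t)<\sigma$ and $\psi'(t)>0$.

The point $z=x+t(u,\psi(t))$ belongs to $V$ by convexity. It lies on the leaf, and $x\lhd z$. By (4), the derivative of $\tau\mapsto\theta(y+\tau u)$ at $t$ equals $-\langle q,u\rangle$ for some $q\in P(z)$. That derivative is also $\psi(t)+t\psi'(t)$. Therefore
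$$\langle(q,1),x-z\rangle=t^2\psi'(t)>0 .$$
So $x\lhd z\lhd x$, contradicting (H).

Conversely, let $S\ne\emptyset,V$ be a closed lower set, and define
$$\theta(y)=\sup\{s'-k(y'-y):(y',s')\in S\}.$$
The strict hypograph of $\theta$ is $S-K$, which misses $V\setminus S$. So $\theta$ is finite at one point. Sublinearity of $k$ gives
$$\theta(y')\le\theta(y)+k(y'-y)\qquad\forall y,y',\tag{5}$$
so $\theta$ is finite and Lipschitz. Since $V\cap(S-K)\subset S\subset S_\theta$ and $S$ is closed, $S=S_\theta$. Since $V$ is connected, $D_\theta\neq\emptyset$.

Let $x=(y,\theta(y))\in V$. For small $t>0$ we have $x+te\notin S$, so each $x_t^*\in\Gamma(x+te)$ satisfies $\langle x_t^*,z-x-te\rangle\le0$ for all $z\in S$. A cluster point $(p,1)\in\Gamma(x)$, as $t\downarrow0$, is normal to $S$ at $x$. If $\theta$ is differentiable at $y$, then $p=-\nabla\theta(y)$. This proves (3).

2) By 1), we may assume (5) without changing the leaf. For $y\in D_\theta$ and $0\le t\le1$,
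$$\lambda_-+k(ty)<\theta(y)-(1-t)k(y)\le\theta(ty)\le\theta(y)+(1-t)k(-y)<\lambda_+-k(-ty).$$
So $ty\in D_\theta$. Local concavity follows from the convexity of $S_\theta$, and the last assertion from (4).

3) Suppose that $x\in S_\theta\setminus S_{\theta'}$. Join $x$ to an axis point low enough to be interior to both sets. The open segment is interior to the convex set $S_\theta$ and meets the boundary of $S_{\theta'}$. Hence the leaves differ.

4) At almost every point, the minimum agrees with one of the $\theta_i$ in both value and gradient. The same holds for the maximum. □

In particular, if $f$ is an integral, the boundary of $\{f\le f(x)\}$ is a leaf through $x$. If $f$ is continuous, this leaf is $\{f=f(x)\}$.

### 4.2 Existence and Uniqueness

Say that two leaves *cross* if neither of the associated sets $S_\theta$ contains the other.

**Theorem 4.1** *Assume (H). Any two integrals are strictly increasing functions of one another if and only if no two leaves cross.*

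*Proof:* Suppose that no leaves cross. Let $f$ be an integral and $S$ a closed lower set containing $x$. If $f(z)<f(x)$, then $\{f\le f(z)\}$ does not contain $S$, so it is contained in $S$. Taking closures gives $\{f\le f(x)\}\subset S$. Thus $\{f\le f(x)\}$ is the smallest closed lower set containing $x$, and it does not depend on $f$.

Conversely, let $S,S'$ be closed lower sets with $x\in S\setminus S'$ and $x'\in S'\setminus S$. By Lemma 3.2, the functions $f_*+2\cdot\mathbf 1_{V\setminus S}$ and $f_*+2\cdot\mathbf 1_{V\setminus S'}$ are integrals. They rank $x$ and $x'$ in opposite orders. □

**Theorem 4.2** *For a map (1), the following are equivalent.*

1. *$\Gamma$ has exactly one normalised integral.*
2. *(H) holds, and*
$$\text{whenever }t>0\text{ and }x,x+te\in V,\text{ some }\lambda\in I\text{ satisfies }x\prec\lambda e\prec x+te.\tag{C}$$
3. *(H) holds, and exactly one leaf of (3) passes through each point of the axis.*

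*In this case the normalised integral is $f_-$, and every integral is a strictly increasing function of $f_-$.*

*Proof:* By Lemma 3.1 we may assume (H). Since $\{x':x\prec x'\}$ is open, (C) is equivalent to
$$f_+(x)<f_-(x+te)\quad\text{whenever }t>0\text{ and }x,x+te\in V.\tag{6}$$

1) ⇒ 2). By Theorem 3.1 and (2), the integral is $f=f_-=f_+^\circ$. Hence $f_+(x)\le f(x+\tfrac t2e)<f(x+te)$, which is (6).

2) ⇒ 1). By (6) and $f_-\le f_+$, the function $f_-$ is strict, so it is an integral. Also (6) gives $f_+^\circ\le f_-$, and uniqueness follows from (2).

1) ⇒ 3). Let $f=f_-=f_+^\circ$. The boundary of $\{f\le\lambda\}$ is a leaf through $\lambda e$. Let $\theta$ be any solution with $\theta(0)=\lambda$, and define
$$\varphi=\min(f,\lambda)\ \text{ on }S_\theta,\qquad\varphi=\max(f,\lambda)\ \text{ on }V\setminus S_\theta.$$
This function is normalised, and it is isotone by Lemma 4.1. By (2), $\varphi^\circ=f$. Hence $f\le\lambda$ on $S_\theta$, and $f\ge\lambda$ on the open set $V\setminus S_\theta$. As $f$ is strict, the second inequality is strict. Thus $S_\theta=\{f\le\lambda\}$.

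Every leaf meets the axis, so this also shows that no leaves cross. Theorem 4.1 then gives the last assertion.

3) ⇒ 1). For $\lambda\in I$, the sets
$$\{f_-\le\lambda\},\qquad\{f_+^\circ\le\lambda\},\qquad\operatorname{cl}\{f_-<\lambda\}$$
are closed lower sets with $\lambda e$ on their boundary. By Lemma 4.1 they coincide. Equality of the first two gives $f_-=f_+^\circ$. Equality of the first and third shows that $f_-$ is constant on no ball. Theorem 3.1 applies. □

In [1, Example 6.1], all the parabolas $s=-cy^2$, $0\le c\le1$, are leaves through the origin, so condition 3 fails.

In short: *(H) is equivalent to the existence of an integral. Given (H), uniqueness up to rescaling means that leaves do not cross, and the conclusion of [1, Theorem 6.4] means that distinct leaves do not meet on the axis.*

## 5 Local Conditions

Call $\bar x=(\bar y,\bar s)\in V$ *simple* if any two leaves through $\bar x$ agree near $\bar x$. We give two conditions for this, each imposed on some neighborhood $W\subset V$ of $\bar x$. They adapt the theorems of Nagumo and Osgood; see [13, Chapter III].

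**(N₁)** $P(\bar x)$ is a singleton, and $\langle p-p',y-\bar y\rangle\le s'-s$ whenever $(y,s),(y,s')\in W$, $s<s'$, $p\in P(y,s)$ and $p'\in P(y,s')$.

**(O)** For some Osgood modulus $\omega$, all $x_1,x_2\in W$ and all $x_i^*\in\Gamma(x_i)$,
$$\langle x_1^*-x_2^*,x_1-x_2\rangle\ge-\big(\|x_1-x_2\|+\|x_1^*-x_2^*\|\big)\,\omega\big(|\langle x_1^*+x_2^*,x_1-x_2\rangle|\big).\tag{7}$$

**Proposition 5.1** *Under (H), each of (N₁) and (O) implies that $\bar x$ is simple.*

*Proof:* By Lemma 4.1(4), it suffices to compare solutions $\theta_1\le\theta_2$ through $\bar x$.

Assume (N₁) and put $w=\theta_2-\theta_1$. Almost everywhere near $\bar y$ we have $\langle\nabla w(y),y-\bar y\rangle\le w(y)$. This follows from (N₁) where $w>0$, and from $\nabla w=0$ where $w=0$. Hence $t\mapsto w(\bar y+td)/t$ is nonincreasing for small $t>0$, for almost every unit vector $d$. It tends to $0$ as $t\downarrow0$, because both $\theta_i$ have the same unique supergradient at $\bar y$. Thus $w=0$ near $\bar y$.

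Assume (O). Choose $\varepsilon>0$ so that both graphs lie in $W$ over the closed ball $Q$ of center $\bar y$ and radius $4\varepsilon L$. Replace $\theta_i$ by
$$y\mapsto\max_{y'\in Q}\big[\theta_i(y')-L\|y-y'\|\big].$$
The new functions are unchanged on $Q$. On $\mathbb R^m$ they are ordered, concave and $L$-Lipschitz. Consider the envelopes
$$\Theta_i(z)=\max_y\Big[\theta_i(y)-\frac{\|y-z\|^2}{2\varepsilon}\Big].$$
By Moreau's theorem [14], each $z$ has a unique decomposition $z=y_i+\varepsilon p_i$ with $-p_i$ a supergradient of $\theta_i$ at $y_i$. Moreover $\Theta_i$ is $C^1$, and
$$\Theta_i(z)=\theta_i(y_i)-\tfrac\varepsilon2\|p_i\|^2,\qquad\nabla\Theta_i(z)=-p_i .$$

Let $\|z-\bar y\|<3\varepsilon L$. Then $y_i$ is interior to $Q$, so $x_i=(y_i,\theta_i(y_i))\in W$ and $x_i^*=(p_i,1)\in\Gamma(x_i)$. Put $\Delta=\Theta_2-\Theta_1\ge0$ and $\delta=\|\nabla\Delta(z)\|=\|p_1-p_2\|$. From $y_2-y_1=-\varepsilon(p_2-p_1)$ we obtain
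$$\langle x_1^*-x_2^*,x_1-x_2\rangle=-\varepsilon\delta^2,\qquad\langle x_1^*+x_2^*,x_2-x_1\rangle=2\Delta(z),$$
and $\|x_1-x_2\|\le(1+L)\varepsilon\delta+\Delta(z)$. Thus (7) gives
$$\varepsilon\delta^2\le(c\delta+\Delta)\,\omega(2\Delta),\qquad c=1+(1+L)\varepsilon .$$
So either $\delta\le\Delta$ or $\varepsilon\delta\le(c+1)\omega(2\Delta)$. Since $\omega$ is concave and $\Delta$ is bounded on the ball considered, $\|\nabla\Delta\|\le C\omega(\Delta)$ there for some constant $C$.

A supergradient $-p$ of $\theta_2$ at $\bar y$ is also one of $\theta_1$, so $\Delta(\bar y+\varepsilon p)=0$. Osgood's lemma, applied along segments, gives $\Delta=0$ on the whole ball.

Finally, let $\|y-\bar y\|<2\varepsilon L$ and let $-p$ be a supergradient of $\theta_1$ at $y$. Then
$$\theta_2(y)-\tfrac\varepsilon2\|p\|^2\le\Theta_2(y+\varepsilon p)=\Theta_1(y+\varepsilon p)=\theta_1(y)-\tfrac\varepsilon2\|p\|^2 .$$
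Hence $\theta_1=\theta_2$ near $\bar y$. □

We shall use the following standard fact.

**(F)** If $D\subset\mathbb R^m$ is open and connected, and $E$ is closed in $D$ with $\mathcal H^{m-1}(E)=0$, then $D\setminus E$ is connected and dense in $D$.

Indeed, by radial projection, almost every ray from a point of $D\setminus E$ misses $E$. So two such points in a ball contained in $D$ can be joined by two segments avoiding $E$.

**Theorem 5.1** *Assume (H). Let $\Sigma$ be closed in $V$, disjoint from the axis, and such that $\mathcal H^{n-2}(\Sigma)=0$. If (N₁) or (O) holds at each point of $V\setminus\Sigma$, then $\Gamma$ has exactly one normalised integral. It is continuous at every point of $V\setminus\Sigma$.*

*Proof:* Suppose that the leaves of $\theta_1$ and $\theta_2$ meet outside $\Sigma$. Let $E=\{y\in D_{\theta_1}:(y,\theta_1(y))\in\Sigma\}$. By Proposition 5.1, the set where $\theta_1=\theta_2$ is open and closed in $D_{\theta_1}\setminus E$. By (F), $\theta_1=\theta_2$ on $D_{\theta_1}$. By symmetry the leaves coincide, and Theorem 4.2 gives a unique normalised integral $f$.

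Let $x\notin\Sigma$. If $f(x)\le\lambda<\inf_{t>0}f(x+te)$, then $x$ lies on the boundary of $\{f\le\lambda\}$, which is the leaf through $\lambda e$. Only one leaf passes through $x$, so the infimum equals $f(x)$. Since $x+te-K$ is a neighborhood of $x$, the function $f$ is upper semicontinuous at $x$. □

In the plane, a single exceptional point can destroy uniqueness: the map of [1, Example 6.2] is locally Lipschitz outside one point.

Condition (O) covers Osgood regularity of $\Gamma$ and also of its inverse. For linear $\omega$, item 2 below is an income-Lipschitz condition of the kind used in [3].

**Proposition 5.2** *Assume (H), and let $\omega$ be a modulus and $t_0>0$. Inequality (7) holds near $\bar x$ if one of the following statements holds for all $x$ near $\bar x$, all $x^*\in\Gamma(x)$ and all $t\in(0,t_0)$.*

1. *Some $z^*\in\Gamma(x-te)$ satisfies $\|z^*-x^*\|\le\omega(t)$.*
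2. *Some $z\in V$ satisfies $x^*\in\Gamma(z)$, $\langle x^*,x-z\rangle=t$ and $\|x-z\|\le\omega(t)$.*

*Proof:* Put $a=\langle x_1^*,x_2-x_1\rangle$ and $b=\langle x_2^*,x_2-x_1\rangle$. Shrink the neighborhood so that $|a|,|b|<t_0$. The left side of (7) is $b-a$, so assume $b<a$. By (H), $b<0<a$ is impossible. Exchanging the indices if necessary, we may assume $0\le b<a$.

1) Take $0<t<a$, $z=x_2-te$, and $z^*$ associated with $x_2^*$. Since $x_1\lhd z$, we have $\langle z^*,z-x_1\rangle\ge0$. Hence $b\ge t-\omega(t)\|x_2-x_1\|$. Let $t\uparrow a$.

2) Take $b<t<t_0$ and $z$ associated with $(x_2,x_2^*)$. Since $z\lhd x_1$, we have $\langle x_1^*,z-x_1\rangle\le0$. Hence $a\le\langle x_1^*,x_2-z\rangle\le t+\omega(t)\|x_1^*-x_2^*\|$. Let $t\downarrow b$. □

**Example 5.1** Condition (O) can hold when both of these statements fail for every Osgood modulus. Let $n=3$, $y=(\xi,\eta)$, $k(y)=2\|y\|$ and $I=(-1,1)$. Consider the concave functions
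$$\theta_\lambda(y)=\lambda-|\xi-\lambda/4|-\eta^4-\lambda\eta/4 .$$
For $\|y\|<1/2$ they increase in $\lambda$ at a rate of at least $1/2$. Each $x\in V$ therefore lies on one graph, with a continuous parameter $\lambda(x)\in(-2,2)$. Let $P(x)$ be the subdifferential of $-\theta_{\lambda(x)}$ at $y$. Then (1) holds. So does (H), because $x\lhd x'$ implies $\lambda(x)<\lambda(x')$.

As above, it suffices to check (7) when $0\le b<a$. With $\lambda_i=\lambda(x_i)$, we then have
$$0<\tfrac12(\lambda_2-\lambda_1)\le\theta_{\lambda_2}(y_1)-\theta_{\lambda_1}(y_1)\le b .$$
Monotonicity of the subdifferential of $|\xi|+\eta^4$ gives
$$b-a\ge-\tfrac14(\lambda_2-\lambda_1)\big(\|y_1-y_2\|+\|x_1^*-x_2^*\|\big).$$
So (O) holds with $\omega(r)=r$.

Statement 1 fails at the origin, since $(-1,0)\in P(0)$ while $P(-te)$ has first coordinate $1$. Statement 2 fails there too: if $e\in\Gamma(z)$ and $\langle e,z\rangle=-t$, then $t=\eta^3(16-3\eta)$, so $\|z\|\ge(t/16)^{1/3}$.

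## 6 Continuous Integrals

A continuous integral $f$ can always be normalised, by composing it with the inverse of $\lambda\mapsto f(\lambda e)$.

In a region where $P$ is single-valued, call a $C^1$ curve $(y(t),s(t))$ *tangent* if $s'=-\langle P(y,s),y'\rangle$.

**Lemma 6.1** *Let $P$ be single-valued and locally Lipschitz on an open set $R\subset V$. Every continuous integral is constant along tangent curves in $R$.*

*Proof:* The level set through a point of the curve is the leaf of a solution $\theta$. By (4), $\theta$ is $C^1$ near that point. The functions $\theta(y(t))$ and $s(t)$ solve the same differential equation, which is locally Lipschitz in the unknown. Hence they agree locally. □

### 6.1 The Semialgebraic Case

We work in an o-minimal expansion of the real field; semialgebraic sets are the basic example. We use definable choice, $C^1$ cell decomposition, and the fact that the frontier $\overline A\setminus A$ of a nonempty definable set $A\subset\mathbb R^n$ has smaller dimension than $A$ [15, Chapters 4, 6, 7].

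**Theorem 6.1** *If the graph of a map (1) is semialgebraic, or more generally definable in an o-minimal expansion of the real field, then it has at most one continuous normalised integral.*

*Proof:* Let $f,g$ be two such integrals, so that (H) holds, and put $F=(f,g)$. We show that $F(V\setminus\Sigma)$ has zero area for a set $\Sigma$ of dimension at most $n-2$, and then that this forces $f=g$.

*Step 1: the exceptional set.* Choose a definable selection $p$ of $P$, and a $C^1$ cell decomposition compatible with $V$ such that $p$ is $C^1$ on each cell in $V$. Let $R$ be the union of the open cells in $V$.

We have $P=\{p\}$ on $R$. Indeed, if $q\in P(x)$ and $q\ne p(x)$, choose $d$ with $\langle(q,1),d\rangle>0>\langle(p(x),1),d\rangle$. Continuity of $p$ gives $x\lhd x+td\lhd x$ for small $t>0$, which is impossible.

Put into $\Sigma$ all cells of dimension at most $n-2$ and the frontiers of all cells of dimension at most $n-1$. Near a point of $V\setminus(R\cup\Sigma)$, the set $V\setminus R$ coincides with one cell $M$ of dimension $n-1$. This cell is either a vertical band over an $(m-1)$-dimensional cell $M'\subset\mathbb R^m$, or the graph of a $C^1$ function $\phi$ over an open cell.

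For each cell of the second kind contained in $V$, put
$$v=s-\phi(y),\qquad q=-p-\nabla\phi .$$
By o-minimality there is a definable $\delta(y)>0$ such that, for fixed $y$, the signs of the coordinates of $q$ are constant on $0<v<\delta(y)$ and on $-\delta(y)<v<0$. Outside a definable set of $y$'s of dimension at most $m-1$, the function $\delta$ is continuous and these signs are locally constant. Add the part of $M$ above that set to $\Sigma$. Then $\Sigma$ is definable and $\dim\Sigma\le n-2$.

*Step 2: the image of $V\setminus\Sigma$.* We claim that each $\bar x\in V\setminus\Sigma$ has a neighborhood $U$ such that every point of $U\cap R$ is joined, by a tangent curve in $R$, to one of two fixed compact vertical segments $J_1,J_2\subset V$.

Suppose first that $\bar x\in R$ or that $M$ is vertical. A suitable small neighborhood of $\bar y$, with $M'$ removed in the second case, has one or two components. In each component, join every point to a fixed base point by a short $C^1$ path, and lift this path to a tangent curve. Since $\|p\|\le L$, the lifts stay near $\bar x$, and hence in $R$. They end above the base points.

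Suppose next that $M$ is a graph. Choose a closed cube $Q$ centered at $\bar y$ and $\delta>0$ such that the box $\{y\in Q,\ |v|\le\delta\}$ lies in $V$, its part with $v\neq0$ lies in $R$, and the coordinates of $q$ have constant signs on each half of that part. Shrink $Q$ so that $\|q\|\operatorname{diam}Q<\delta/2$ there. Along a tangent curve,
$$v'=\langle q,y'\rangle .$$
There is a vertex $y^+$ of $Q$ such that $\langle q,y^+-y\rangle\ge0$ for all $y\in Q$ and all values of $q$ on the upper half. Start from a point with $y\in Q$ and $0<v<\delta/2$, and lift the segment from $y$ to $y^+$. Along the lift, $v$ is nondecreasing and stays below $\delta$. So the lift stays in $R$ and ends above $y^+$. In the lower half, choose the vertex that makes $v$ nonincreasing. The claim follows.

By Lemma 6.1, density of $R$ and compactness, $F(U)\subset F(J_1\cup J_2)$. Both $f$ and $g$ increase strictly along $J_i$, so $F(J_i)$ is the graph of a continuous function and has zero area. Countably many sets $U$ cover $V\setminus\Sigma$. Hence $F(V\setminus\Sigma)$ has zero area.

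*Step 3: conclusion.* Suppose that $f(x_0)<g(x_0)$. Choose $t>0$ with $f(x_0+te)<g(x_0)$, and consider the open rectangle of pairs $(\alpha,\beta)$ with
$$f(x_0)<\alpha<f(x_0+te)<\beta<g(x_0).$$
The leaf $\{f=\alpha\}$ contains $\alpha e$, where $g<\beta$, and a point of $[x_0,x_0+te]$, where $g>\beta$. Thus $F^{-1}(\alpha,\beta)$ disconnects this leaf. Projecting to $\mathbb R^m$ and using (F), we get
$$\mathcal H^{n-2}\big(F^{-1}(\alpha,\beta)\big)>0 .$$
By Step 2, uncountably many of these disjoint Borel sets lie in $\Sigma$. But $\Sigma$ is a finite union of $C^1$ manifolds of dimension at most $n-2$, so $\mathcal H^{n-2}$ is $\sigma$-finite on it. This is a contradiction. By symmetry, $f=g$. □

Continuity of the integrals is essential, since the map of [1, Example 6.2] is semialgebraic.

### 6.2 The General Case

Take $k(y)=2\|y\|$ and $I=(-1,1)$, so that $V=\{|s|+2\|y\|<1\}$ and $B$ is the ball of radius $2$. Given a modulus $\omega$, let $X_\omega$ be the set of single-valued maps $P:V\to B$ such that $\Gamma$ is cyclically pseudomonotone and
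$$\|P(x)-P(x')\|\le2\|x-x'\|+2\omega(\|x-x'\|).$$

For a continuous $\Gamma$, cyclic quasimonotonicity implies cyclic pseudomonotonicity. Indeed, take a cycle whose steps $\langle\Gamma(x_i),x_{i+1}-x_i\rangle$ are nonnegative, one being positive. Raising the starting point of that step slightly along $e$ keeps the step positive and makes the preceding step positive. Repeating this produces a cycle with all steps positive.

A cycle with all steps positive persists under small perturbations of $P$. By the Arzelà–Ascoli theorem, $X_\omega$ is therefore compact for the uniform norm.

The maps with exactly one normalised integral form a $G_\delta$ subset of $X_\omega$. Indeed, (C) is an open condition on $P$ for fixed $x,t$. It suffices to impose it for rational $x,t$, since $(x+K)\cap(x+te-K)$ is open and nonempty. Continuous integrals behave differently.

**Theorem 6.2** *Let $n\geq2$ and let $\omega$ be a modulus that is not Osgood, for instance $r^\alpha$ with $0<\alpha<1$. The following subsets of $X_\omega$ are complete analytic, and hence not Borel:*

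1. *the maps with at least two continuous normalised integrals;*
2. *the maps with a continuous integral.*

*The maps with exactly one continuous normalised integral do not form a Borel set either.*

The construction delays the solutions of a scalar equation on its zero set. This idea underlies the example of Bonatti and Franks [16], and the description of such delays by atomless measures is in Bressan, Mazzola and Nguyen [17]. We combine it with Hurewicz's theorem [18, Theorem 27.5]: the uncountable compact subsets of a Cantor set form a complete analytic subset of its hyperspace.

*Proof:* By Lemma 3.2, the pairs $(P,f)\in X_\omega\times C(V)$ such that $f$ is a normalised integral form a Borel set, since normalisation, isotonicity and strictness can be tested at rational points. So both sets are analytic.

*Step 1: a family of maps.* Put $\rho(r)=\min(\omega(r),\sqrt r)$. This modulus is not Osgood, and $(\rho^2)'\le2\rho^2/r\le2$ almost everywhere. Fix a unit vector $u\in\mathbb R^m$. For a closed set $Z\subset\mathbb R$ containing $0$, define
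$$v=s+\|y\|^2,\qquad h(v)=\rho(\operatorname{dist}(v,Z)),\qquad P_Z(y,s)=2y-h(v)u .$$
On $V$ we have $\|y\|<1/2$, $|v|<1$ and $\|\nabla v\|\le2$. So $P_Z$ takes values in $B$ and has the required modulus of continuity. If $U'=h(U)$, then
$$\theta_c(y)=U(\langle u,y\rangle+c)-\|y\|^2\tag{8}$$
satisfies (3).

To check cyclic quasimonotonicity, replace $h$ by $h_\varepsilon=(h^2+\varepsilon^2)^{1/2}$. A solution of $U'=h_\varepsilon(U)$ is an increasing bijection of $\mathbb R$. It satisfies $U''\le1$ almost everywhere, because $h^2$ is $2$-Lipschitz. The functions (8) are then concave and strictly increasing in $c$, and their graphs fill $\mathbb R^n$. Each step $x\lhd x'$ for the modified map strictly increases $c$, so there is no cycle. Letting $\varepsilon\to0$ gives $P_Z\in X_\omega$.

*Step 2: a thin Cantor set.* Construct a Cantor set $C\subset[0,1/2]$, containing $0$, with $2^j$ intervals of length $\ell_j$ at stage $j$. Choose the lengths so that
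$$2^j\ell_j\to0,\qquad\sum_j2^j\int_0^{\ell_j}\frac{dr}{\rho(r)}<\infty .$$
Summing over the gaps shows that $1/\rho(\operatorname{dist}(\cdot,C))$ is locally integrable. The same then holds with $C$ replaced by any compact $A$ such that $0\in A\subset C$. Fix such an $A$.

We use two observations.

(a) Let $T$ be an increasing homeomorphism of an interval onto $\mathbb R$ such that $h\,dT=dr$ as measures. Then $U=T^{-1}$ solves $U'=h(U)$, because
$$\int_a^bh(U(t))\,dt=\int_{U(a)}^{U(b)}h\,dT=U(b)-U(a).$$

(b) A continuous integral is constant along any tangent curve on which $v\in Z$ for only countably many parameter values. Indeed, $P_Z$ is locally Lipschitz where $v\notin Z$. By Lemma 6.1, the integral has countable range along the curve, and this range is connected.

*Step 3: uniqueness.* Take $Z=A$. For a finite atomless measure $\nu\geq0$ on $A$, put
$$T_\nu(v)=\int_0^v\frac{dr}{h(r)}+\nu((-\infty,v]),\qquad f_\nu=T_\nu(v)-\langle u,y\rangle .$$
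Since $h(r)\le\sqrt{|r|}$, the function $T_\nu$ maps $\mathbb R$ onto $\mathbb R$. By (a), (8) and Lemma 4.1, the sublevel sets of $f_\nu$ are lower sets. As $f_\nu$ is continuous and strict, it is an integral.

If $A$ is uncountable, we can choose $\nu\ne0$. Let $a$ belong to its support. On the level set of $f_0$ through $ae$, the variable $v$ takes all values near $a$, so $f_\nu$ is not constant there. The normalised versions of $f_0$ and $f_\nu$ therefore differ.

If $A$ is countable, let $f$ be a continuous normalised integral and use (8) with $U=T_0^{-1}$. Let $x=(y,\theta_c(y))\in V$ with $\langle u,y\rangle\ne0$. The curve $(ty,\theta_c(ty))$, $0\le t\le1$, lies in $V$ and is tangent, and $v$ is strictly monotone along it. By (b), $f(x)=\theta_c(0)$. This determines $f$ on a dense set.

Thus $P_A$ has exactly one continuous normalised integral if $A$ is countable, and several otherwise. The map $A'\mapsto P_{A'\cup\{0\}}$ is continuous on the compact subsets of $C$. Hurewicz's theorem gives item 1 and the last assertion.

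*Step 4: existence.* Take $Z=A\cup(-\infty,0]$. We claim that $P_Z$ has a continuous integral if and only if $A\cap[0,\delta]$ is uncountable for every $\delta>0$.

Suppose that this condition holds. Then infinitely many of the sets $A\cap[2^{-j-1},2^{-j}]$ are uncountable. Put an atomless probability measure on each of these, and let $\nu$ be the sum. The function
$$T(v)=\int_1^v\Big(\frac{dr}{h(r)}+d\nu(r)\Big)$$
is an increasing homeomorphism of $(0,\infty)$ onto $\mathbb R$. Set
$$f=\exp\big(T(v)-\langle u,y\rangle\big)\ \text{ if }v>0,\qquad f=v\ \text{ if }v\le0 .$$
This function is continuous and strict. Its level sets are leaves (8), with $U=T^{-1}$ or with $U$ a nonpositive constant. So $f$ is an integral.

Conversely, suppose that $A\cap[0,\delta]$ is countable and that $f$ is a continuous integral. Let $U_0$ be the inverse of $v\mapsto\int_0^vdr/h(r)$ on $[0,\infty)$. For small $\tau>0$, consider the tangent curve
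$$y=(t-\tau)u,\qquad v=U_0(t),\qquad0\le t\le\tau .$$
By (b), $f$ has the same value at the point with $y=-\tau u$, $v=0$ as at $U_0(\tau)e$. By Lemma 6.1, $f$ is constant on each curve $\{y\in[-\tau u,0],\ v=c\}$ with $c<0$ small. By continuity this also holds for $c=0$. Hence $f(0)=f(U_0(\tau)e)$, contradicting strictness. The claim is proved.

Finally, choose homeomorphisms $\phi_j$ of $C$ onto disjoint clopen subsets of $C\setminus\{0\}$ that converge to $\{0\}$. The set
$$A=\{0\}\cup\bigcup_j\phi_j(A')$$
depends continuously on the compact set $A'\subset C$, and so does $P_Z$. It satisfies the condition of the claim exactly when $A'$ is uncountable. Hurewicz's theorem gives item 2. □

The same maps show that the Osgood requirement in (O) cannot be relaxed. For $Z=(-\infty,0]$, Proposition 5.2 gives (7) with the modulus $\omega$. Yet the leaves $v=0$ and $v=U_0(\max(\langle u,y\rangle,0))$ both pass through the origin.

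In short: *a continuous normalised integral of a definable map is unique. In the non-Osgood classes $X_\omega$, neither its existence nor its uniqueness admits a Borel test.*

## 7 The Revealed Preference Problem

Take $K=\mathbb R^n_{++}$, $e=n^{-1/2}(1,\dots,1)$ and $I=(-\infty,0)$, so that $V=-\mathbb R^n_{++}$. Suppose that each positive bundle $c$ is demanded at some nonzero nonnegative price vector, and let $\Gamma(-c)$ be the set of these prices, normalised by $\langle x^*,e\rangle=1$. An integral $f$ corresponds to the upper semicontinuous utility $c\mapsto-f(-c)$. The relation $-c\prec-c'$ says that $c$ is revealed preferred to $c'$ through a chain of strictly cheaper bundles.

Under (H), Theorem 4.2 gives an exact axiom for the existence and uniqueness of such a utility, normalised on the diagonal: between any two bundles $c+te$ and $c$, some diagonal bundle is revealed worse than the first and better than the second.

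By Theorem 6.1, two continuous, monotone, convex preferences on $\mathbb R^n_{++}$ with the same semialgebraic inverse demand coincide. The non-uniqueness found by Mas-Colell [3] therefore cannot occur on the open orthant with semialgebraic data, Lipschitz or not.

The double cone of Section 6.2 can be placed in the orthant by an affine change of variables that makes all prices positive. On that region, Theorem 6.2 shows that no countable list of Borel axioms characterizes the continuous inverse demands generated by a continuous utility.

## 8 Conclusion

In the setting of [1], a normalised lower semicontinuous integral exists and is unique exactly when (H) and (C) hold. Given (H), condition (C) amounts to uniqueness for the inclusion (3) from the points of the axis. It follows from the local conditions (N₁) or (O), which may fail on a closed $\mathcal H^{n-2}$-null set away from the axis. Among continuous integrals, uniqueness is automatic for definable maps, while existence and uniqueness are non-Borel properties in every non-Osgood class $X_\omega$. Maps without an orienting direction, as considered in [7], are not treated here.
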